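\documentclass{siamltex}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\nnz}{\operatorname{nnz}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Oh}{\mathcal{O}}

\title{LSTS: Truncated-SVD Least Squares in Input-Sparsity Time without a Spectral Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We present a randomized solver, \texttt{LSTS}, for least squares problems that are numerically rank-deficient. The min-length solution of such a problem is defined by discarding the singular values below a threshold. Given $A\in\R^{m\times n}$, $b\in\R^m$, a tolerance $\tau_0$, and a slack $\theta\in(0,1]$, \texttt{LSTS} selects a threshold $\tau\in[\tau_0,(1+\theta)\tau_0]$, finds the exact number $k$ of singular values above $\tau$, and computes the truncated-SVD solution $A_k^\dagger b$ to high precision. It uses $\Ot(\nnz(A)+d^3/\theta^2)$ operations, where $d\le 1+\min(m,n)$ is the effective dimension of $A$ at level $\tau_0$ and the accuracy enters only through logarithms. Nothing is assumed about the shape of $A$, its condition number, or the gaps between its singular values. The main tool is a preconditioner for a symmetric indefinite matrix, built by sampling each direction in inverse proportion to its distance from the threshold. We also show that the slack cannot be removed by any method that relies only on a spectral approximation and on matrix-vector products.
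\end{abstract}

\section{Introduction}

Randomized preconditioning solves a strongly rectangular least squares (LS) problem with one small factorization and a few passes over the data \cite{blendenpik,cw,lsrn}. The solver \texttt{LSRN} of Meng, Saunders, and Mahoney \cite{lsrn} extended this approach to rank-deficient matrices. It returns the min-length solution in a predictable time, which makes it an alternative to LAPACK's SVD-based routine DGELSD.

The theory behind \texttt{LSRN} concerns exact rank. In applications the singular values often decay gradually, and DGELSD treats those below a given threshold as zero. If $A=\sum_j\sigma_ju_jv_j^T$ and the threshold is $\tau>0$, it computes
\begin{equation}\label{eq:tsvd}
k=\#\{j:\sigma_j>\tau\},\qquad
x_\tau=A_k^\dagger b=\sum_{\sigma_j>\tau}\frac{u_j^Tb}{\sigma_j}\,v_j .
\end{equation}
This is truncated-SVD regularization in inverse problems \cite{hansen} and principal component regression in statistics. Truncating the SVD of a sketch does not give \eqref{eq:tsvd}. A sketch of the usual size moves singular values by a constant factor, so it mixes directions on the two sides of $\tau$. Iterating within the resulting subspace cannot undo that mixing.

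We show that \eqref{eq:tsvd} can nevertheless be computed at the cost of ordinary randomized preconditioning, up to logarithms, for every matrix. We ask only for the freedom to move the threshold slightly. For a tolerance $\tau_0>0$, let
\begin{equation}\label{eq:d}
d=1+\sum_j\frac{\sigma_j^2}{\sigma_j^2+\tau_0^2}\ \le\ 1+\operatorname{rank}(A).
\end{equation}
Our solver \texttt{LSTS} (least squares with a truncated spectrum) picks $\tau\in[\tau_0,(1+\theta)\tau_0]$. With probability at least $1-\delta$, it returns $k$ exactly and a vector $\hat x$ with $\|\hat x-x_\tau\|\le\varepsilon\|b\|/\tau$, using
\begin{equation}\label{eq:cost}
\Ot\bigl(\nnz(A)+d^3/\theta^2\bigr)
\end{equation}
operations (Theorem~\ref{thm:main}). Here $\Ot$ hides powers of $\log((m+n)/(\theta\varepsilon\delta))$.

For fixed $\theta$ and $m\gg n$, the cost is at most $\Ot(\nnz(A)+n^3)$, which is that of reading $A$ and factoring one $n\times n$ matrix. The same algorithm handles $m\ll n$, and nearly square matrices of small effective dimension. The slack has a backward-error meaning. Lowering the singular values in $(\tau_0,\tau]$ to $\tau_0$ shows that $x_\tau$ is the solution at threshold $\tau_0$ for a matrix within $\theta\tau_0$ of $A$.

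Section~\ref{sec:solvers} reviews earlier solvers. Section~\ref{sec:precond} identifies the preconditioner that \eqref{eq:tsvd} requires, and section~\ref{sec:alg} constructs it and proves \eqref{eq:cost}. Section~\ref{sec:fixed} treats thresholds that may not be moved.

\section{Truncated least squares solvers}\label{sec:solvers}

In this section $\gamma$ denotes the relative distance from the threshold to the nearest singular value.

\subsection{Deterministic methods}

The SVD gives \eqref{eq:tsvd} in $\Oh(mn\min(m,n))$ operations. A rank-revealing QR factorization has the same order of cost, and its solution differs from $x_\tau$ when there is no gap. Lanczos bidiagonalization exploits sparsity, but it needs at least $k$ products with $A$ to find the $k$ retained singular vectors. Contour integration \cite{hht} avoids those vectors. It requires shifted linear solves, which are indefinite and nearly singular close to the threshold.

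\subsection{Randomized methods}

For problems without truncation, sparse embeddings \cite{cw,nn,cohen} reduce the cost of preconditioning to nearly $\nnz(A)$ plus a small factorization, and backward stable solvers are available \cite{emn}. With Tikhonov regularization, the size of the factorization depends only on the effective dimension \cite{acw,dmy}. The exact rank can also be found in input-sparsity time \cite{ckl}, whereas sketching gives only estimates of the numerical rank \cite{mn}.

For \eqref{eq:tsvd}, Boutsidis and Magdon-Ismail \cite{bm} use randomized subspace iteration, at a cost of at least $k\nnz(A)$. Mor-Yosef and Avron \cite{ma} use sketches whose size is polynomial in the inverse gap and the inverse accuracy.

In 2016, Frostig, Musco, Musco, and Sidford \cite{fmms} reduced \eqref{eq:tsvd} to $\Ot(\gamma^{-2})$ Tikhonov problems, and Allen-Zhu and Li \cite{al} improved this to $\Ot(\gamma^{-1})$. In 2019, Jin and Sidford \cite{js} combined rational approximation with stochastic variance reduction. Theirs is the closest result to ours. Its cost is nearly linear in $\nnz(A)$ once $\nnz(A)$ exceeds a quantity that grows like $n\gamma^{-2}$ and polynomially in $\|A\|_F/\tau$. These three methods can be run with a nominal $\gamma$ larger than the true gap. They then retain directions near the threshold only partially, so the output need not be close to $A_k^\dagger b$ for any $k$.

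More recently, Epperly, Park, and Nakatsukasa \cite{epn} used a sketched preconditioner to compute singular vectors at the bottom of the spectrum. The threshold in \eqref{eq:tsvd} generally lies in the interior.

\subsection{Relationship with our contributions}

Choosing a dividing point at random is standard in spectral divide-and-conquer \cite{bdd}. It guarantees only $\gamma\approx\theta/d$, which is not enough for the methods above. Take $d\approx n$ and fixed $\theta$. The reduction in \cite{al} then makes about $n$ passes over $A$, enough to form $A^TA$. A single sketch with distortion $\gamma$ has about $n^3$ rows and takes $n^5$ operations to factor. To our knowledge, \eqref{eq:cost} is the first bound that removes these overheads.

The reason is that only a few singular values can be very close to a random threshold. We give those directions many samples and the others few (Lemma~\ref{lem:graded}). The directions are unknown at the start, so we locate them one scale at a time (Theorem~\ref{thm:precond}). These two steps are the new part of the argument.

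The other ingredients are borrowed. Relative perturbations of indefinite matrices were studied by Veseli\'c and Slapni\v{c}ar \cite{vs}. Repeatedly halving a regularization parameter is a known device for positive definite matrices \cite{klmms}. Sampling a Neumann series goes back to von Neumann and Ulam \cite{fl}; see also \cite{lw}. Sketches of several sizes are combined, for a different purpose, in \cite{hgn}. We also use two-sided sketched low-rank approximation \cite{cw}, row-norm estimation by random projection \cite{ss}, and the majority selection rule of \cite{ny}.

\section{Preconditioning for truncated least squares}\label{sec:precond}

We work in exact arithmetic and, as in \cite{lsrn}, charge a cubic cost for a dense SVD or symmetric eigendecomposition. We assume that $A$ has no zero rows or columns and is stored so that an entry can be found in logarithmic time. The norm $\|\cdot\|$ is the $2$-norm. For a symmetric matrix $M$, let $n_-(M)$ be the number of negative eigenvalues, and write
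\[
|M|=(M^2)^{1/2},\qquad |M|_\eta=(M^2+\eta^2I)^{1/2}.
\]
The notation $\pm\Delta\preceq M$ means $-M\preceq\Delta\preceq M$.

Let $\nu=m+n$ and
\[
B=\frac1\tau\begin{pmatrix}0&A\\A^T&0\end{pmatrix}\in\R^{\nu\times\nu}.
\]
Its nonzero eigenvalues are $\pm\sigma_j/\tau$. A \emph{splitting of size $\rho$}, for a positive integer $\rho$, is a decomposition $B=CUC^T+E$ in which $U$ is diagonal of order $r\le\rho$ and
\begin{equation}\label{eq:split}
\|C^TC-I\|\le\tfrac1{50},\qquad \|U^{-1}\|\le2000,\qquad
\|E\|\le\tfrac1{25},\qquad \|E\|_F^2\le\rho .
\end{equation}
We require $C$ to be stored as $C=YR$, where $Y$ has at most $\rho$ columns and $\Ot(\nnz(A))$ nonzeros, and $R$ is a small dense matrix. The matrix $E$ is never formed. A product with $C$, $C^T$, or $E$ costs $\Ot(\nnz(A)+\rho^2)$. If $r=0$, then $k=0$ and $x_\tau=0$, so we assume $r\ge1$.

For complex $\zeta$ with $|\zeta|=1$, define
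\begin{equation}\label{eq:K}
G(\zeta)=(E-\zeta I)^{-1}=-\sum_{p\ge0}\zeta^{-p-1}E^p,\qquad
K(\zeta)=U^{-1}+C^TG(\zeta)C .
\end{equation}
The real symmetric matrix $K=K(1)$ has order $r$ and norm at most $2^{11}$. It is small, but forming it column by column would take $r$ passes over $A$. We measure the crowding of the spectrum near the threshold by
\[
\chi(\tau)=\sum_{j:\ |\sigma_j-\tau|\le\tau/2}\frac{\tau}{|\sigma_j-\tau|}.
\]

\begin{lemma}\label{lem:reduce}
The matrix $B-\zeta I$ is nonsingular if and only if $K(\zeta)$ is, and then
\begin{equation}\label{eq:woodbury}
(B-\zeta I)^{-1}=G(\zeta)-G(\zeta)CK(\zeta)^{-1}C^TG(\zeta).
\end{equation}
If $K$ is nonsingular, then $k=n_-(K)-n_-(U)$ and $\tr|K|^{-1}\le4\rho+2\chi(\tau)$.
\end{lemma}

\begin{proof}
The two Schur complements of
\[
\begin{pmatrix}E-\zeta I&C\\C^T&-U^{-1}\end{pmatrix}
\]
are $B-\zeta I$ and $-K(\zeta)$. This gives the first claim, and \eqref{eq:woodbury} is the Woodbury formula. At $\zeta=1$ the block $E-I$ is negative definite. Counting positive eigenvalues through each Schur complement gives $n_-(U)+k=n_-(K)$.

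Put $M=B-I$ and $M_0=E-I$, so that $CUC^T=M-M_0$. The Woodbury formula also gives $K^{-1}=U-UC^TM^{-1}CU$. Hence $CK^{-1}C^T=M_0-M_0M^{-1}M_0$, or
\[
K^{-1}=C^\dagger\,(M_0-M_0M^{-1}M_0)\,(C^\dagger)^T .
\]
The eigenvalues of $B$ within $1/2$ of $1$ contribute a part of $M^{-1}$ with nuclear norm $\chi(\tau)$. The rest of $M^{-1}$ has $2$-norm at most $2$. Since $\|C^\dagger\|^2\le50/49$, $\|M_0\|\le1.04$, and $K$ has order $r$, the nuclear norm of $K^{-1}$ is at most $4r+2\chi(\tau)$.
\end{proof}

The next lemma writes $x_\tau$ as an average of Tikhonov solutions with complex parameters. Dividing $A$ and $b$ by $\tau$ leaves $x_\tau$ unchanged, so we may take $\tau=1$.

\begin{lemma}\label{lem:quad}
Let $\tau=1$ and $\gamma,\varepsilon\in(0,1/2]$, and suppose $|\sigma_j^2-1|\ge\gamma(\sigma_j^2+1)$ for all $j$. There are $\Oh(\log^2(1/(\gamma\varepsilon)))$ explicit nodes $\zeta_l$, with $|\zeta_l|=1$ and $0<\arg\zeta_l<\pi/2$, and positive weights $c_l$ with sum at most $2$, such that
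\[
\Bigl\|x_\tau-\sum_lc_l\operatorname{Re}\,(A^TA-\zeta_l^2I)^{-1}A^Tb\Bigr\|\le\varepsilon\|b\| .
\]
\end{lemma}

\begin{proof}
We have $x_\tau=f(A^TA)A^Tb$, where $f(x)=1/x$ for $x>1$ and $f(x)=0$ for $0\le x<1$. A geometric series shows that $f(x)$ is the mean of $1/(x-e^{i\phi})$ over the unit circle. Substitute $e^{i\phi}=(1+it)/(1-it)$ and $t=e^y$, and put $\mu=(x-1)/(x+1)$. Then
\[
f(x)=\int_{\R}\operatorname{Re}\frac1{x-e^{i\phi}}\,\frac{dy}{\pi\cosh y}
=\frac1{x+1}\int_\R\psi(y)\,dy,\qquad
\psi(y)=\frac{2t(\mu+t^2)}{\pi(1+t^2)(\mu^2+t^2)} .
\]
In the strip $|\operatorname{Im}y|\le\pi/4$ we have $\operatorname{Re}t^2\ge0$. Thus $\psi$ is analytic there, and
\[
|\psi(y)|\le\frac4\pi\Bigl(\frac{|\mu||t|}{\mu^2+|t|^2}+\frac{|t|}{1+|t|^2}\Bigr).
\]
The right side decays at both ends of the strip and has integral $4$ on each horizontal line. By \cite[Theorem~5.1]{tw}, the trapezoidal rule with step $h\le1$ therefore has error at most $8/(e^{\pi^2/(2h)}-1)$. For $\gamma\le|\mu|\le1$, the nodes with $|y|>y_0$ contribute $\Oh(e^{-y_0}/\gamma)$.

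Taking $1/h=\Theta(\log(1/\varepsilon))$ and $y_0=\Theta(\log(1/(\gamma\varepsilon)))$ approximates $f(\sigma_j^2)$ within $\varepsilon/(\sigma_j^2+1)$. This proves the error bound, because $\sigma_j/(\sigma_j^2+1)\le1$. The nodes are $\zeta_l=e^{i\phi/2}$ at $y=lh$. The weights $c_l=h/(\pi\cosh lh)$ sum to at most $1+h/\pi$.
\end{proof}

We can now state a sufficient condition for a preconditioner. One matrix serves for all the nodes, and it also determines the rank.

\begin{theorem}\label{thm:suff}
Suppose that $T\ge1$ and that we are given the eigendecomposition of a symmetric matrix $\tilde K$, where
\begin{equation}\label{eq:good}
\|K^{-1}\|\le4T,\qquad \pm(\tilde K-K)\preceq\tfrac1{10}|K| .
\end{equation}
Then $k=n_-(\tilde K)-n_-(U)$. For every $b$ and $\varepsilon\in(0,1/2]$, a vector $\hat x$ with $\|\hat x-x_\tau\|\le\varepsilon\|b\|/\tau$ can be computed deterministically in $\Ot(\nnz(A)+\rho^2)\log^4(T/\varepsilon)$ operations.
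\end{theorem}

\begin{proof}
The matrix $K+t(\tilde K-K)$ is nonsingular for $0\le t\le1$. Hence $n_-(\tilde K)=n_-(K)$, and Lemma~\ref{lem:reduce} gives $k$.

Take $\tau=1$. By \eqref{eq:woodbury}, $\|(B-I)^{-1}\|\le6T$, so $|\sigma_j-1|\ge1/(6T)$ for all $j$. Lemma~\ref{lem:quad} thus applies with $\gamma=1/(13T)$ and accuracy $\varepsilon/2$. Fix one of its nodes $\zeta$. The vector $(A^TA-\zeta^2I)^{-1}A^Tb$ is the second block of $(B-\zeta I)^{-1}(b^T,0)^T$. It suffices to evaluate this vector within $\varepsilon\|b\|/4$, which we do by \eqref{eq:woodbury}.

Let $\omega=\zeta^{-1}-1$. Since $|\zeta^{-p-1}-1|\le(p+1)|\omega|$, \eqref{eq:split} and \eqref{eq:K} give
\[
\|K(\zeta)-(K-\omega I)\|\le|\omega|\Bigl(\tfrac1{50}+1.02\sum_{p\ge1}(p+1)25^{-p}\Bigr)\le\frac{|\omega|}9 .
\]
The condition on $\arg\zeta$ gives $|\operatorname{Im}\omega|\ge|\omega|/\sqrt2$. Hence $|\lambda-\omega|\ge\max(|\lambda|,|\omega|)/\sqrt2$ for every real $\lambda$. The positive definite matrix $Z=((K-\omega I)^*(K-\omega I))^{1/2}$ therefore satisfies
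\[
Z\succeq|K|/\sqrt2\succeq I/(6T),\qquad Z\succeq|\omega|I/\sqrt2 .
\]

Let $K_P(\zeta)$ be $K(\zeta)$ with the series in \eqref{eq:K} cut off after $p=P$. The matrix $Z^{-1/2}(K-\omega I)Z^{-1/2}$ is unitary. It is within $0.15$ of $Z^{-1/2}(\tilde K-\omega I)Z^{-1/2}$. Once $25^P\ge1200T$, it is within $0.17$ of both $Z^{-1/2}K(\zeta)Z^{-1/2}$ and $Z^{-1/2}K_P(\zeta)Z^{-1/2}$. It follows that $K(\zeta)^{-1}$ and $K_P(\zeta)^{-1}$ have norm at most $8T$. It also follows that the iteration
\begin{equation}\label{eq:rich}
y\leftarrow y+(\tilde K-\omega I)^{-1}\bigl(c-K_P(\zeta)y\bigr)
\end{equation}
for $K_P(\zeta)y=c$ multiplies the error, in the norm $\|Z^{1/2}\cdot\|$, by at most $0.32/0.85<1/2$.

Use the truncated series throughout \eqref{eq:woodbury}, and take $J$ steps of \eqref{eq:rich} from $y=0$. Since $Z$ has condition number $\Oh(T)$, the error is $\Oh(T^2)(2^{-J}+25^{-P})\|b\|$. Thus $J,P=\Oh(\log(T/\varepsilon))$ suffice. Each node needs $\Oh(JP)$ products with $E$, $C$, or $C^T$, and $J$ solves with $\tilde K-\omega I$ at cost $\Oh(\rho^2)$ each.
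\end{proof}

\section{Algorithm \texttt{LSTS}}\label{sec:alg}

It remains to find a splitting and a matrix $\tilde K$ that satisfies \eqref{eq:good}, using only polylogarithmically many passes over $A$. We say that an event holds \emph{with high probability} (w.h.p.) if its failure probability can be made any $\delta'>0$ at the price of powers of $\log(1/\delta')$ inside $\Ot$.

\subsection{The algorithm}

Algorithm~\ref{alg:main} is the solver. It calls Algorithm~\ref{alg:precond}, which approximates $K$ relative to $|K|_\eta$ while halving $\eta$. Each approximation supplies the weight matrix $W$ for the next one. We write $B_0$ for the matrix $B$ at $\tau=\tau_0$.

\begin{algorithm}
\caption{\texttt{LSTS} (computes $\tau$, $k$, and $\hat x\approx A_k^\dagger b$)}\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute a splitting $B_0=CU_0C^T+E_0$ of size $\rho$ by Lemma~\ref{lem:split}.
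\STATE Set $T=36\rho\ln(1+4\rho)/\theta$.
\REPEAT
\STATE Draw $\tau$ uniformly from $[\tau_0,(1+\theta)\tau_0]$. Set $U=(\tau_0/\tau)U_0$, $E=(\tau_0/\tau)E_0$.
\UNTIL{Algorithm~\ref{alg:precond} with budget $T$ returns a matrix $\tilde K$}
\STATE Return $\tau$, together with $k$ and $\hat x$ from Theorem~\ref{thm:suff}.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}
\caption{Indefinite preconditioner (given a budget $T\ge1$, returns $\tilde K$ or rejects)}\label{alg:precond}
\begin{algorithmic}[1]
\STATE Let $\eta_\ell=2^{11-\ell}$, and let $L$ be the first index with $\eta_L\le1/(6T)$.
\STATE Set $\beta=1/(9(L+3))$ and $\tilde K=0$.
\FOR{$\ell=0,1,\dots,L$}
\STATE Set $W=|\tilde K|_{\eta_\ell}$. If $\tr W^{-1}>2T$, reject.
\STATE Replace $\tilde K$ by the output of Algorithm~\ref{alg:graded} for $W$ and $\beta$.
\ENDFOR
\STATE Return $\tilde K$.
\end{algorithmic}
\end{algorithm}

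Algorithm~\ref{alg:graded} estimates the series in $K$ by sampling. Given positive probabilities $\pi_1,\dots,\pi_\nu$, draw $s=60\rho$ indices $i_1,\dots,i_s$ independently from $\pi$, and let
\[
\Pi=\frac1s\sum_{t=1}^s\frac{e_{i_t}e_{i_t}^T}{\pi_{i_t}} .
\]
For independent copies $\Pi_0,\dots,\Pi_P$ of $\Pi$, define
\[
\Psi_p=\Pi_pE\,\Pi_{p-1}E\cdots E\,\Pi_0,\qquad \Psi=\sum_{p=0}^P\Psi_p .
\]
Then $\Ex\Psi_p=E^p$, and applying $\Psi$ involves only $s\times s$ submatrices of $E$.

\begin{algorithm}
\caption{Graded sampling (given $W\succ0$ with $\tr W^{-1}\le2T$, and $0<\beta<1$)}\label{alg:graded}
\begin{algorithmic}[1]
\STATE Compute the eigendecomposition $W^{-1}=V\operatorname{diag}(\kappa_j)V^T$. Let $N=V\operatorname{diag}(\kappa_j^{1/2})$ and $X=CN$, without forming $X$.
\STATE Give index $j$ the grade $g(j)=\lceil\log_2\kappa_j\rceil$. Let $D_g$ be diagonal, with $i$th entry $1$, $\frac12$, or $0$ according as $g(i)<g$, $g(i)=g$, or $g(i)>g$.
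\STATE Set $P=\lceil\log_{25}(2T/\beta)\rceil$, $q=\lceil4\ln(4\rho/\delta')\rceil$, $a=\beta^2/(2304q)$, $v=(P+1)^2T/(2\rho)$.
\STATE Compute positive probabilities $\pi_i$ such that, for all $i$ and all $0\le p\le P$,
\begin{equation}\label{eq:pi}
\|e_i^TE^pX\|^2\le15T\pi_i,\qquad\|e_i^TE\|^2\le15\rho\,\pi_i .
\end{equation}
\FOR{$j=1,\dots,r$}
\STATE Form $q$ independent candidates. Each is the average of $t_{g(j)}$ independent copies of $D_{g(j)}X^T\Psi Xe_j$, where $t_g=\lceil2^gv/a\rceil$.
\STATE Choose a candidate within $8\sqrt a$ of more than half of the candidates (any candidate, if there is none). Make it column $j$ of $\hat\Lambda$.
\ENDFOR
\STATE Return $\tilde K=U^{-1}-N^{-T}(\hat\Lambda+\hat\Lambda^T)N^{-1}$.
\end{algorithmic}
\end{algorithm}

The masks $D_g$ use the symmetry of $K$. An entry that couples two grades is read from the column of higher grade, which has more samples. This is why the number of samples depends on $\sum_j\kappa_j$ rather than on $r\max_j\kappa_j$.

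\subsection{Theoretical properties}

We use the following known facts.

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item \textnormal{(Cohen, Nelson, and Woodruff \cite{cnw}, with \cite{nn,cohen})} For $u\ge1$ there is a random matrix $S$ with $\nu$ columns, $\Ot(u)$ rows, and $\Ot(1)$ nonzeros per column such that, for each fixed $M$ with $\|M\|\le1$ and $\|M\|_F^2\le u$, w.h.p.\ $\|M^TS^TSM-M^TM\|\le1/100$.
\item \textnormal{(Gaussian projection; cf.\ \cite{ss})} From $\Ot(1)$ products with a matrix $M$ that has $\nu$ rows, one obtains w.h.p.\ an estimate in $[\|e_i^TM\|^2,\,3\|e_i^TM\|^2]$ for every $i$.
\item \textnormal{(Power method)} From $\Ot(1)$ products with a symmetric matrix $M$ of order $\nu$, one obtains w.h.p.\ an estimate in $[\|M\|/2,\,\|M\|]$.
\item \textnormal{(Tropp \cite{tropp})} Let $M_i$ be independent positive semidefinite matrices of order $r$, with $\|M_i\|\le c$ and $\|\sum_i\Ex M_i\|\le\mu$. For $t\ge e\mu$, the probability that $\|\sum_iM_i\|\ge t$ is at most $r(e\mu/t)^{t/c}$.
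\end{enumerate}
\end{lemma}

We begin with the splitting.

\begin{lemma}\label{lem:split}
W.h.p., a splitting $B_0=CU_0C^T+E_0$ of size $\rho=\Ot(d)$ with $\|U_0^{-1}\|\le1000$ can be computed in $\Ot(\nnz(A)+d^3)$ operations, without knowing $d$. Multiplying $U_0$ and $E_0$ by $\tau_0/\tau$ gives a splitting of $B$ for every $\tau\in[\tau_0,2\tau_0]$.
\end{lemma}

\begin{proof}
Let $\alpha=10^{-3}$, and let $\lambda_i$ be the eigenvalues of $B_0$. Suppose first that we know an integer $u\ge\sum_i\min(1,\lambda_i^2/\alpha^2)$. This sum is at most $4d/\alpha^2$.

Draw $S_0$ from Lemma~\ref{lem:tools}(1), and let $Y=B_0S_0^T$, which has $u'=\Ot(u)$ columns. Taking $M=B_0(B_0^2+\alpha^2I)^{-1/2}$ there gives
\[
\pm(YY^T-B_0^2)\preceq(B_0^2+\alpha^2I)/100 .
\]
Let $Q$ be the orthogonal projector onto $\operatorname{range}(Y)^\perp$. Restricting the last inequality to that subspace gives $\|QB_0\|\le\alpha$. The singular values of $QB_0$ are also bounded by those of $B_0$, so $\|QB_0\|_F^2\le u\alpha^2$.

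Draw independent $S_1,S_2$ with parameter $\max(u,u')$. Both preserve squared lengths in $\operatorname{range}(Y)$ within $1\%$. As in \texttt{LSRN}, take the compact SVD $S_1Y=\tilde U\tilde\Sigma\tilde V^T$ and set $C_0=Y\tilde V\tilde\Sigma^{-1}$. Then $C_0$ has the same range as $Y$, and $\|C_0^TC_0-I\|\le1/50$.

The matrices $\Phi_i=C_0(S_iC_0)^\dagger S_i$ satisfy $I-\Phi_i=(I-\Phi_i)Q$, and $\|C_0(S_iC_0)^\dagger\|^2\le100/99$. Suppose that $Z$ is independent of $S_i$, with $\|QZ\|\le c$ and $\|QZ\|_F^2\le\max(u,u')c^2$. Then w.h.p.\ $\|S_iQZ\|^2\le1.01c^2$, and so $\|Z-\Phi_iZ\|\le3c$. Apply this first with $i=1$, $Z=B_0$, and $c=\alpha$. Apply it next with $i=2$, $c=4\alpha$, and $Z=B_0\Phi_1^T$, which has rank at most $u'$. We obtain
\[
\|B_0-C_0HC_0^T\|\le15\alpha,\qquad
H=(S_2C_0)^\dagger(S_2B_0S_1^T)((S_1C_0)^\dagger)^T .
\]
Replacing $H$ by its symmetric part does not increase the error. Diagonalize it, discard the eigenvalues smaller than $\alpha$ in modulus, and absorb the remaining eigenvectors into $C_0$. This gives $C$ and $U_0$, with $\|E_0\|\le17\alpha<1/50$. Since $B_0-E_0$ has rank $r\le u'$, Weyl's inequalities give
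\[
\|E_0\|_F^2\le r+\sum_i\min(1,\lambda_i^2)\le u'+u .
\]
The work is $\Ot(\nnz(A)+u^3)$.

When $u$ is unknown, try $u=1,2,4,\dots$. The bounds on $C$ and $U_0$ hold w.h.p.\ for any $u$. Accept when the estimates of $\|E_0\|$ and $\|E_0\|_F^2$ from Lemma~\ref{lem:tools} are at most $1/50$ and $\rho=3(u+u')$, respectively. W.h.p., an accepted decomposition satisfies \eqref{eq:split}, and acceptance occurs by the time $u\ge4d/\alpha^2$. The last claim is immediate from \eqref{eq:split}.
\end{proof}

Next we show that the variance of $\Psi_p$ does not grow with $p$.

\begin{lemma}\label{lem:var}
Assume \eqref{eq:pi}, and let $\Delta=\Psi-\Ex\Psi$. For every fixed $y\in\R^\nu$,
\[
\Ex\|X^T\Delta y\|^2\le v\|y\|^2,\qquad\Ex\|X^T\Delta^Ty\|^2\le v\|y\|^2 .
\]
\end{lemma}

\begin{proof}
For a random matrix $Z$, write $\operatorname{Cov}Z=\Ex(Z-\Ex Z)(Z-\Ex Z)^T$. If $\Pi$ is independent of $Z$, conditioning on $Z$ gives
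\begin{equation}\label{eq:cov}
\operatorname{Cov}(\Pi Z)\preceq\operatorname{Cov}Z+\frac1s\operatorname{diag}\bigl(\Ex\|e_i^TZ\|^2/\pi_i\bigr).
\end{equation}
We claim that $\operatorname{Cov}(\Psi_pX)\preceq\frac T{2\rho}I$ for $p\le P$. Write $\Psi_pX=\Pi_pZ$, where $Z=X$ if $p=0$ and $Z=E\Psi_{p-1}X$ otherwise. Then $\Ex Z=E^pX$, and by induction $\operatorname{Cov}Z\preceq\frac T{2\rho}E^2$. From \eqref{eq:pi},
\[
\Ex\|e_i^TZ\|^2\le15T\pi_i+\frac T{2\rho}\,15\rho\,\pi_i=22.5\,T\pi_i .
\]
Since $s=60\rho$, the right side of \eqref{eq:cov} is at most $(\frac1{1250}+\frac38)\frac T\rho I$. This proves the claim.

The claim says that $\Ex\|X^T(\Psi_p-E^p)^Ty\|^2\le\frac T{2\rho}\|y\|^2$. The same bound holds without the transpose, because $\Psi_p^T$ and $\Psi_p$ have the same distribution. Summing over $p$ with Minkowski's inequality finishes the proof.
\end{proof}

The following lemma is the central estimate.

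\begin{lemma}\label{lem:graded}
W.h.p., step 4 of Algorithm~\ref{alg:graded} can be done with $\Ot(P)$ products with $E$ and $X$, and the output satisfies $\pm(\tilde K-K)\preceq\beta W$.
\end{lemma}

\begin{proof}
We have $\|X\|_F^2\le1.02\tr W^{-1}\le2.04T$. Hence the numbers
\[
w_i=\frac1T\sum_{p=0}^P\|e_i^TE^pX\|^2+\frac1\rho\|e_i^TE\|^2+\frac1\nu
\]
sum to at most $5$. Estimating them by Lemma~\ref{lem:tools}(2) and normalizing gives $\pi_i\ge w_i/15$, which implies \eqref{eq:pi}. We now condition on $\pi$.

Let $\Gamma=X^T(\sum_{p\le P}E^p)X$, and let $\Lambda$ have columns $D_{g(j)}\Gamma e_j$. The definition of $D_g$ gives $\Gamma=\Lambda+\Lambda^T$. By \eqref{eq:K},
\[
N^T(\tilde K-K)N=(\Lambda-\hat\Lambda)+(\Lambda-\hat\Lambda)^T+X^T\Bigl(\sum_{p>P}E^p\Bigr)X .
\]
The last term has norm at most $T25^{-P}\le\beta/2$. Since $NN^T=W^{-1}$, it suffices to prove $\|\hat\Lambda-\Lambda\|\le\beta/4$.

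Let $\xi_j$ be the error of one candidate for column $j$, and let $g=g(j)$. It is the average of $t_g$ independent copies of the mean-zero vector $D_gX^T\Delta Xe_j$. Note that $\|Xx\|^2\le2\sum_i2^{g(i)}x_i^2$ for every $x$. The first bound of Lemma~\ref{lem:var} gives
\begin{equation}\label{eq:col}
\Ex\|\xi_j\|^2\le\frac v{t_g}\|Xe_j\|^2\le2a .
\end{equation}
The second bound, used once for each grade, gives for every unit vector $x$
\begin{equation}\label{eq:row}
\sum_j\Ex(x^T\xi_j)^2
\le\sum_g\frac{\Ex\|X^T\Delta^TXD_gx\|^2}{t_g}
\le2a\sum_ix_i^2\sum_{g\ge g(i)}2^{g(i)-g}\le4a .
\end{equation}

By \eqref{eq:col}, a candidate has error above $4\sqrt a$ with probability at most $1/8$. By Hoeffding's inequality, except with probability $re^{-q/4}$, more than half of the candidates in every column have error at most $4\sqrt a$. Each of these qualifies in step 7. The chosen candidate is within $8\sqrt a$ of one of them, so its error is at most $12\sqrt a$. Therefore
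\[
(\hat\Lambda-\Lambda)(\hat\Lambda-\Lambda)^T\preceq\sum_\xi\xi\xi^T\,\mathbf 1\{\|\xi\|\le12\sqrt a\},
\]
where the sum runs over the errors of all $rq$ candidates. The terms are independent and have norm at most $144a$. By \eqref{eq:row}, their means sum to at most $4aqI$. Lemma~\ref{lem:tools}(4) bounds the norm of the sum by $144aq=\beta^2/16$, except with probability $r(e/36)^q$.
\end{proof}

To use $\tilde K$ as the next weight, we need $|\tilde K|_\eta$ to be close to $|K|_\eta$. This does not follow from monotonicity, because $K$ is indefinite. It holds with a logarithmic loss.

\begin{lemma}\label{lem:abs}
Let $M$ and $\Delta$ be real symmetric matrices. Suppose that $\|M\|\le2^\ell\eta$ with $\ell\ge0$ and $\eta>0$, and that $\pm\Delta\preceq\beta|M|_\eta$ with $\beta\le1/2$. Then
\[
\pm\bigl(|M+\Delta|_\eta^{-1}-|M|_\eta^{-1}\bigr)\preceq(\ell+3)\beta\,|M|_\eta^{-1}.
\]
\end{lemma}

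\begin{proof}
Let $h\ge\eta$. The matrix $|M|_h^{-1/2}(M-ihI)|M|_h^{-1/2}$ is unitary, and $\pm\Delta\preceq\beta|M|_h$. A perturbation of norm $\beta$ changes the inverse of a unitary matrix by at most $2\beta$. Thus, for real $x$,
\[
\bigl|x^T\bigl[(M+\Delta-ihI)^{-1}-(M-ihI)^{-1}\bigr]x\bigr|\le2\beta\,x^T|M|_h^{-1}x .
\]
With $h=(\eta^2+t^2)^{1/2}$, every real symmetric $M$ satisfies
\[
|M|_\eta^{-1}=\frac2\pi\int_0^\infty(M^2+h^2I)^{-1}dt
=\frac2\pi\int_0^\infty\operatorname{Im}\,(M-ihI)^{-1}\,\frac{dt}h .
\]
Hence the difference in the lemma is bounded on both sides by $\frac{4\beta}\pi\int_0^\infty|M|_h^{-1}\,dt/h$. Consider an eigenvector of $|M|_\eta$ with eigenvalue $w\in[\eta,2^{\ell+1/2}\eta]$. Splitting the integral at $t=w$ gives
\[
\frac4\pi\int_0^\infty\frac{dt}{\sqrt{(\eta^2+t^2)(w^2+t^2)}}
\le\frac4\pi\,\frac{\operatorname{arsinh}(w/\eta)+1}w\le\frac{\ell+3}w .
\]
\end{proof}

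\begin{theorem}\label{thm:precond}
W.h.p., both of the following hold for Algorithm~\ref{alg:precond}.
\begin{enumerate}
\item If it returns $\tilde K$, then $K$ is nonsingular and \eqref{eq:good} holds.
\item If $K$ is nonsingular and $\tr|K|^{-1}\le T$, then it does not reject.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume that every call to Algorithm~\ref{alg:graded} succeeds. We show by induction that, at level $\ell$,
\begin{equation}\label{eq:inv}
\tfrac23|K|_{\eta_\ell}^{-1}\preceq W^{-1}\preceq\tfrac32|K|_{\eta_\ell}^{-1}.
\end{equation}
This holds for $\ell=0$, since $W=\eta_0I$ and $\|K\|\le\eta_0$. If it holds at level $\ell<L$, the new $\tilde K$ satisfies
\[
\pm(\tilde K-K)\preceq\beta W\preceq\tfrac32\beta|K|_{\eta_\ell}\preceq3\beta|K|_{\eta_{\ell+1}} .
\]
Since $3\beta(L+3)=1/3$, Lemma~\ref{lem:abs} gives \eqref{eq:inv} at level $\ell+1$.

If $\tr|K|^{-1}\le T$, then \eqref{eq:inv} gives $\tr W^{-1}\le\frac32T$ at every level. This proves the second statement.

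If there is no rejection, then $|K|_{\eta_L}^{-1}\preceq\frac32W^{-1}\preceq3TI$ at level $L$. Every eigenvalue $\lambda$ of $K$ then satisfies $\lambda^2\ge1/(9T^2)-\eta_L^2\ge1/(12T^2)$. Thus $|\lambda|\ge1/(4T)\ge\eta_L$, and
\[
\pm(\tilde K-K)\preceq\tfrac32\beta|K|_{\eta_L}\preceq\tfrac32\sqrt2\,\beta|K|\preceq\tfrac1{10}|K| .
\]
\end{proof}

Finally, a random threshold is rarely crowded.

\begin{lemma}\label{lem:random}
For each draw of $\tau$ in Algorithm~\ref{alg:main}, with probability at least $1/2$ the matrix $K$ is nonsingular and $\tr|K|^{-1}\le T$.
\end{lemma}

\begin{proof}
By Weyl's inequalities, at most $\rho$ eigenvalues of $B_0$ exceed $\|E_0\|$. Hence at most $\rho$ singular values are as large as $\tau_0/2$, and only these can enter $\chi(\tau)$. Let $h=\theta\tau_0/(8\rho)$. With probability at least $3/4$, none of them is within $h$ of $\tau$. For each of them, since $\tau\le2\tau_0$,
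\[
\Ex\Bigl[\frac{\tau\,\mathbf 1\{|\sigma_j-\tau|\ge h\}}{|\sigma_j-\tau|}\Bigr]
\le\frac4\theta\int_h^{h+\theta\tau_0/2}\frac{dx}x=\frac4\theta\ln(1+4\rho).
\]
By Markov's inequality and a union bound, $\chi(\tau)\le16\rho\ln(1+4\rho)/\theta$ with probability at least $1/2$. In that case Lemma~\ref{lem:reduce} gives $\tr|K|^{-1}\le4\rho+2\chi(\tau)\le T$.
\end{proof}

\subsection{Running time complexity}\label{sec:time}

Consider one copy of $D_gX^T\Psi Xe_j$. It needs only $s$ entries of $Xe_j=Y(RNe_j)$, and these cost $\Oh(\rho^2)$. Each of the next $P$ steps maps a vector supported on one sampled index set $\mathcal I$ to another such set $\mathcal J$, through
\[
E_{\mathcal J,\mathcal I}=B_{\mathcal J,\mathcal I}-Y_{\mathcal J,:}\,RUR^T\,(Y_{\mathcal I,:})^T .
\]
Applied in factored form, this takes $s^2$ lookups in $A$ and $\Oh(\rho^2)$ other operations. The final product with $X^T$ acts on a vector with at most $(P+1)s$ nonzeros. One copy therefore costs $\Ot(P\rho^2)$, whatever the size of $A$.

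Since $2^{g(j)}\le2\kappa_j$, the number of copies in Algorithm~\ref{alg:graded} is
\[
q\sum_jt_{g(j)}\le q\Bigl(\rho+\frac{4Tv}a\Bigr)=\Oh\Bigl(q\rho+\frac{q^2P^2T^2}{\rho\beta^2}\Bigr).
\]
Step 4 costs $\Ot(P(\nnz(A)+\rho^2))$, and the dense linear algebra costs $\Ot(\rho^3)$. In Algorithm~\ref{alg:precond}, the quantities $L$, $P$, and $1/\beta$ are all $\Oh(\log(2T))$. Up to powers of $\log(2T)$, its cost is therefore
\begin{equation}\label{eq:precost}
\Ot\bigl(\nnz(A)+\rho^3+\rho T^2\bigr).
\end{equation}

\begin{theorem}\label{thm:main}
Let $A\in\R^{m\times n}$, $b\in\R^m$, $\tau_0>0$, $\theta\in(0,1]$, and $\varepsilon,\delta\in(0,1/2]$, and define $d$ by \eqref{eq:d}. With probability at least $1-\delta$, \texttt{LSTS} uses $\Ot(\nnz(A)+d^3/\theta^2)$ operations and returns
\begin{enumerate}
\item a threshold $\tau\in[\tau_0,(1+\theta)\tau_0]$;
\item the exact number $k$ of singular values of $A$ above $\tau$;
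\item a vector $\hat x$ with $\|\hat x-A_k^\dagger b\|\le\varepsilon\|b\|/\tau$.
\end{enumerate}
On the same event, every further right-hand side can be solved for the same $\tau$, with the same error bound, in $\Ot(\nnz(A)+d^2)$ operations.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:random}, except with probability $\delta/2$, one of the first $\lceil\log_2(2/\delta)\rceil$ thresholds has $\tr|K|^{-1}\le T$. The splitting and these attempts involve polylogarithmically many high-probability events. Choose $\delta'$ so that they all hold except with probability $\delta/2$. By Theorem~\ref{thm:precond}, the loop then ends within these attempts, with a matrix $\tilde K$ that satisfies \eqref{eq:good}. Theorem~\ref{thm:suff} gives $k$, $\hat x$, and the cost per right-hand side. The total cost follows from Lemma~\ref{lem:split} and \eqref{eq:precost}, since $\rho=\Ot(d)$ and $T=\Ot(d/\theta)$.
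\end{proof}

To obtain $\|A(\hat x-x_\tau)\|\le\varepsilon\|b\|$, replace $\varepsilon$ by $\varepsilon\min(1,\tau_0/\|A\|_F)$, which affects only the logarithms. Taking $b=Ay$ gives the projection of $y$ onto the leading $k$ right singular vectors, none of which is computed.

\section{Prescribed thresholds}\label{sec:fixed}

If $\tau$ may not be moved, the cost depends on how crowded the spectrum is near it.

\begin{theorem}\label{thm:fixed}
Suppose that $\tau=\tau_0$ is not a singular value of $A$. With probability at least $1-\delta$, the rank $k$ and a vector $\hat x$ as in Theorem~\ref{thm:main} can be computed in $\Ot(\nnz(A)+d^3+d\,\chi(\tau)^2)$ operations, up to powers of $\log(2+\chi(\tau))$. Neither $d$ nor $\chi(\tau)$ needs to be known.
\end{theorem}

\begin{proof}
Compute a splitting with failure probability $\delta/2$. Run Algorithm~\ref{alg:precond} with budgets $T=2^i$ for $i=0,1,\dots$, allowing failure probability $\delta/(4(i+1)^2)$ in run $i$, until it returns a matrix. By Lemma~\ref{lem:reduce} and Theorem~\ref{thm:precond}, this happens by the time $T\ge4\rho+2\chi(\tau)$, and the matrix satisfies \eqref{eq:good}. Now apply \eqref{eq:precost} and Theorem~\ref{thm:suff}.
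\end{proof}

In particular, a bounded number of singular values at relative distance $1/d$ from the threshold does not change the order of the cost. Some dependence on crowding is unavoidable for methods that use a sketch only as an approximation to $A^TA$. The next theorem gives the solver an arbitrarily accurate approximation, namely $I$, at no charge. Its proof adapts an argument of Braverman, Hazan, Simchowitz, and Woodworth \cite{bhsw}.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for all large $n$ and every $\beta\in(0,1)$. Suppose that a randomized algorithm accesses $A\in\R^{n\times n}$ only through products with $A$ and $A^T$. Suppose also that, for $\tau=1$, every $A$ with $\|A^TA-I\|\le\beta$, and every unit vector $b$, it returns either $k$ or a vector within $1/n$ of $x_\tau$ with probability at least $1-c$. Then it makes more than $n/2-1$ products in the worst case.
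\end{theorem}

\begin{proof}
Let $H_n=ZZ^T$, where $Z$ is an $n\times n$ standard normal matrix. We use two known results. First, $n\lambda_{\min}(H_n)$ converges in distribution to a variable with a positive density on $(0,\infty)$ \cite{edelman}. Second, after $q<n$ adaptive products with $H_n$, we have $\lambda_{\min}(H_n)\le\lambda_{\min}(H')$, where $H'$ is distributed as $H_{n-q}$ conditionally on the queries and their answers \cite{bhsw}.

Set $A=I+\alpha(H_n-I/n)$, with $\alpha>0$ so small that $\|A-I\|\le\beta/3$ with probability at least $1-c$. On that event $A$ is an admissible input, and $k=n$ exactly when $\lambda_{\min}(H_n)>1/n$. Let $b$ be an independent uniformly random unit vector. If $k=n$, then $Ax_\tau=b$. Otherwise $\|Ax_\tau-b\|\ge|u_n^Tb|$, which exceeds $4/n$ with probability $1-o(1)$. A vector $\hat x$ within $1/n$ of $x_\tau$ distinguishes these cases, by testing whether $\|A\hat x-b\|\le2/n$.

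An algorithm with at most $n/2-1$ products would thus decide whether $\lambda_{\min}(H_n)>1/n$ using $q=\lfloor n/2\rfloor$ products with $H_n$, with error probability $p\le2c+o(1)$. For large $n$, the events $\lambda_{\min}(H_n)>1/n$ and $\lambda_{\min}(H')<1/n$ each have probability at least an absolute constant $c_0>0$. The algorithm therefore answers ``yes'' with probability at least $c_0-p$. Given everything it has seen, that answer is wrong with probability at least $c_0$. Hence $p\ge c_0(c_0-p)$, so $p\ge c_0^2/2$. This is a contradiction for $c=c_0^2/8$.
\end{proof}

\section{Conclusion}

We have shown that the truncated-SVD solution and the exact numerical rank of any matrix can be computed in $\Ot(\nnz(A)+d^3)$ operations, provided the threshold may be moved by a fixed fraction. With classical matrix multiplication, this matches the cost of sketch-preconditioned Tikhonov regularization up to logarithms. The result rests on a preconditioner for an indefinite matrix, whose cost is governed by the sum of the inverse distances to the threshold rather than by the smallest gap alone.

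Our analysis is in exact arithmetic. The constants and logarithmic factors are large, and we report no numerical experiments. Unlike \texttt{LSRN}, the method reads individual entries of $A$, so it does not apply to a matrix given only as an operator. It remains open whether a version of \texttt{LSTS} is backward stable in working precision, and whether fast matrix multiplication can reduce the term $d^3$ for all inputs.

\end{document}
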